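# The Degree Threshold for Submodular Maximization via Polynomial Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much approximation guarantees for submodular maximization can improve when sampling is replaced by polynomial estimators. We allow an algorithm to test the sign of any polynomial of degree $L$ in the $2^n$ values of the objective. This captures the multilinear relaxation, its gradient, and moments of order up to $L$. For monotone functions and a cardinality constraint $r\ll n$, we show that beating $1-1/e$ by a constant requires either degree $\Omega(r\log(n/r))$ or $\binom nr^{\Omega(1)}$ tests. The degree bound is tight: for large $r$, any constant fraction of this degree suffices to beat $1-1/e$ with $O(n\log n)$ tests. Our main tool is a lower bound for randomized algebraic decision trees that must detect one large coordinate among many small ones.

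## 1 Introduction

Selection problems such as summarization, facility location, and influence maximization ask for a set that maximizes a monotone submodular function $f$ over a matroid. The continuous greedy algorithm [6] attains the ratio $1-1/e$ by following the gradient of the *multilinear relaxation* $G$ of $f$, which it estimates by sampling. Özcan and Ioannidis [17], building on [18], dispense with these samples. For objectives $h(g(S))$, they replace $h$ by a polynomial of degree $L$ and evaluate the moments of $g$ in closed form. Used within stochastic continuous greedy (SCG) [12], this *polynomial estimator* again yields a ratio arbitrarily close to $1-1/e$.

Can a different algorithm extract more from the same estimators? The ratio $1-1/e$ is optimal for value queries [14], but that proof does not apply here. It hides the optimum among sets so rare that no query hits them. A closed form averages over *all* sets, so it registers the rare ones too. Indeed, $O(n)$ exact evaluations of $G$ solve the standard hard instances (App. D). For coverage functions, polynomially many evaluations determine a nearly optimal set (Sec. 5.3). Higher moments give rare, valuable sets even more weight.

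We determine the degree at which this extra information starts to help in the worst case. Our contributions are as follows.

- We prove that, under a cardinality constraint $r$, polynomial estimators of degree up to $c\,r\log(n/r)$ cannot attain $1-1/e+\varepsilon$ without exponentially many tests. The bound is unconditional and holds for adaptive, randomized algorithms.
- We give a matching algorithm: for every $\kappa>0$, degree $\kappa\, r\log(en/r)$ beats $1-1/e$ by a constant.
- For linear measurements, including $G$ and $\nabla G$, we show that the lower bound persists when answers are exact real numbers.
- We show that randomized algebraic decision trees of depth $m^{o(1)}$ need degree $\Omega(\log m/\log\lambda)$ to detect that one of $m$ coordinates is $\lambda$ times larger than the rest. This is optimal, and it also extends the barrier of $1/2$ for unconstrained maximization to polynomial estimators.

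## 2 Related Work

Nemhauser and Wolsey [14] prove that $1-1/e$ is optimal with polynomially many value queries. Feige et al. [10] prove the analogous bound of $1/2$ without constraints or monotonicity, and Vondrák [21] unifies these results. Jiang et al. [11] extend both bounds to quantum value queries. None of these models gives access to exact averages. Feige's NP-hardness result [9] does cover moments of fixed order, since these are computable for explicit coverage functions. It is conditional and bounds running time, whereas we bound information and allow degrees as large as $\Omega(n)$.

Closest to our work, Dobzinski and Vondrák [8] construct submodular functions with exponentially many peaks. They show that beating $3/4$ for a sum of such functions, under a cardinality constraint, takes exponential communication. Since linear measurements add across summands, this gives a barrier of $3/4$ for linear measurements of bounded precision. We borrow their idea of combining many local peaks. We reach the optimal constant $1-1/e$, and do so for every degree up to the optimal order.

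Detecting one large coordinate is the gap-$\ell_\infty$ problem, whose two-party communication complexity [3] addresses degree one. Beame et al. [5] bound decision trees with polynomial tests through multiparty set disjointness, for which strong bounds are due to Sherstov [20]; see also Rao and Yehudayoff [19]. Our Cauchy–Schwarz induction is modeled on these proofs and on van der Corput differencing. In disjointness, however, the planted coordinate hides among others that are only one step below it. The new ingredient here is a way to bridge a gap of factor $\lambda$ at a cost of only $\lambda^{O(L)}$.

We also use the classical weight bound for threshold functions [13], Markov's inequality as in the polynomial method [16], and an argument from adaptive sensing [1]. Our algorithm combines block greedy [15] with the estimation of maxima by moments (see, e.g., [4]).

## 3 Technical Preliminary

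**Submodularity.** Let $V=\{1,\dots,n\}$. A function $f:2^V\to\mathbb R_+$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is *monotone* if adding elements never lowers its value. We write $S\sim\mathbf y$ when each $i$ belongs to $S$ independently with probability $y_i$, so that $G(\mathbf y)=\mathbb E_{S\sim\mathbf y}[f(S)]$. Throughout, $\mathbb N=\{0,1,\dots\}$.

### 3.1 Problem Definition

Given a known family $\mathcal I$ of feasible sets, we wish to approximate $OPT=\max_{S\in\mathcal I}f(S)$. Unless stated otherwise, $\mathcal I$ is the uniform matroid $\{S:|S|\le r\}$, where $1\le r\le n$. We set

$$\Lambda=r\ln(en/r)\ \ge\ \ln\tbinom nr .$$

In the stochastic setting of [17], $f=\mathbb E_{z\sim P}[f_z]$. Our lower bounds hold already when $P$ is a point mass, so we omit $z$.

### 3.2 Polynomial Tests

We view $f$ as a table of $2^n$ real numbers. A *test of degree $L$* asks whether $Q(f)>0$, where $Q$ is any real polynomial of total degree at most $L$ in the entries of this table. The degree thus refers to the *values* of $f$, not to the indicator variables of $S$. The coefficients of $Q$ and its number of terms are unrestricted.

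**Definition 1.** An *$(L,q)$-algorithm* is a probability distribution over binary decision trees of depth at most $q$, whose internal nodes are tests of degree $L$ and whose leaves are feasible sets.

For fixed $\mathbf y$, both $G(\mathbf y)$ and $\nabla G(\mathbf y)$ are linear in the table, and the moment $\mathbb E_{S\sim\mathbf y}[f(S)^L]$ has degree $L$. Given a bound on such a quantity, binary search obtains $B$ of its bits with $B$ tests.

The greedy algorithm is a $(1,nr)$-algorithm. SCG with the polynomial estimator also fits the model, even in exact arithmetic. It estimates the $i$-th partial derivative by

$$\mathbb E_{S\sim\mathbf y}\big[\hat h^L(g(S\cup\{i\}))-\hat h^L(g(S\setminus\{i\}))\big],$$

where $\hat h^L$ is a polynomial of degree $L$. These estimates and their running averages have degree $L$ in the table of $g$. The next iterate depends only on the signs and the order of the averages. Hence $T$ iterations amount to $O(Tn\log n)$ tests of degree $L$ on $g$.

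## 4 Main Results

### 4.1 The Degree Threshold

**Theorem 1.** *For every $\varepsilon>0$ there is a $c>0$ with the following property. Let $r\le cn$, $1\le L\le c\Lambda$, and $q\le e^{c\Lambda}$. For every $(L,q)$-algorithm there is a monotone submodular $f$ on which its output $S$ satisfies*

$$\Pr\big[f(S)\ge(1-1/e+\varepsilon)\,OPT\big]\le e^{-c\Lambda}.$$

The proof is in App. D. The order of the degree cannot be improved.

**Theorem 2.** *Fix $\kappa>0$ and let $L\ge\kappa\Lambda$. Deterministic $(L,O_\kappa(n\log n))$-algorithms attain:*

*(a) the ratio $e^{-9/\kappa^2}$, over every matroid of rank $r$;*

*(b) the ratio $1-1/e+\beta$, over uniform matroids of rank $r\ge r_0$, where $\beta>0$ and $r_0$ depend only on $\kappa$.*

*Here $f$ is any monotone submodular function.*

The proof is in App. E. Over uniform matroids, these algorithms use only the moments $\mathbb E_{S\sim\mathbf y}[f(S)^\ell]$ with $\ell\le L$.

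Now let $r\to\infty$ and $n/r\to\infty$, so that $e^{c\Lambda}$ is superpolynomial. Together with the greedy guarantee, the two theorems show that **the best ratio attainable with polynomially many tests tends to $1-1/e$ if and only if $L=o(r\log(n/r))$**.

Theorem 1 already allows exponentially many bits of precision. For linear measurements, we can remove the limit on precision entirely.

**Theorem 3.** *For every $\varepsilon>0$ there is a $c>0$ such that, for $r\le cn$, the conclusion of Theorem 1 holds for every measurable randomized algorithm that adaptively obtains the exact values of at most $e^{c\Lambda}$ linear functions of the table.*

The proof is in App. F. In particular, even a gradient estimator with no bias and no variance cannot improve on the ratio of [17].

### 4.2 Hiding a Large Coordinate

Fix integers $m,\lambda\ge2$ and $L\ge1$. Let $B_\ell(t)=2^{-\ell}\binom\ell t$ be the binomial distribution on $\mathbb N$. Under $\mathcal D_0$, the coordinates of $\mathbf a\in\mathbb N^m$ are independent with law $B_L$, so none exceeds $L$. Under $\mathcal D_1$, we draw $\mathbf a$ from $\mathcal D_0$ and overwrite one uniformly random coordinate with $H=\lambda L$.

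**Theorem 4.** *Let $A:\mathbb R^m\to\{0,1\}$ be computed by a decision tree of depth $q\ge1$ whose tests have degree at most $L$ in $\mathbf a$. Then*

$$\big|\mathbb E_{\mathcal D_1}[A]-\mathbb E_{\mathcal D_0}[A]\big|\le\frac{q^2(50\lambda)^{4L}(\log_2m)^2}{\sqrt m}.$$

Conversely, the single test $\sum_ja_j^L>mL^L$ separates the two distributions perfectly once $\lambda^L>m$.

The proof, in App. B, plants the value $H$ in each coordinate with probability $\theta$. It shows that the acceptance probability stays controlled even for small *complex* $\theta$, and therefore changes slowly at $\theta=0$. This rests on the following lemma.

Fix $\tau\in(0,1/2]$, and set

$$\rho=1-1/\lambda,\qquad \eta_\ell=\tau\,(7\lambda)^{-2(\ell+1)}.$$

Call $\mu:\mathbb N\to\mathbb C$ *$\ell$-admissible* if $|\mu(t)-B_\ell(t)|\le\eta_\ell\rho^t$ for all $t$. Write $Z(\mu)=\operatorname{Re}\sum_t\mu(t)$.

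**Lemma 1.** *If $\mu_1,\dots,\mu_m$ are $\ell$-admissible and $\Phi$ is a real polynomial of degree at most $\ell$, then*

$$\Big|\sum_{\mathbf a\in\mathbb N^m}e^{\mathrm i\Phi(\mathbf a)}\prod_{j=1}^m\mu_j(a_j)\Big|\le(1-\tau^2)^{-m}\prod_{j=1}^mZ(\mu_j).$$

The proof is in App. A. The triangle inequality would give a loss per coordinate that is linear in $\tau$. The lemma makes this loss quadratic, which is the source of the $\sqrt m$ in Theorem 4.

### 4.3 From Coordinates to Submodular Functions

We use the coordinates of $\mathbf a$ as the heights of $m$ peaks, which must satisfy the following condition.

**Assumption 1.** The functions $f_0,f_1,\dots,f_m:2^V\to[0,1]$ are submodular, and $f_j\ge f_0$ for all $j$. For every $S$, at most $C$ indices $j$ have $f_j(S)\ne f_0(S)$. Moreover, $\max_{\mathcal I}f_0\le\alpha_0$, and $\max_{\mathcal I}f_j\ge\alpha_1>0$ for all $j\ge1$.

For $\mathbf b\in\mathbb R^m$, define

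$$F_{\mathbf b}=\Big(1+\frac{4C}\lambda\Big)f_0+\sum_{j=1}^mb_j(f_j-f_0).$$

Call $\mathbf b\in[0,1]^m$ *flat* if no coordinate exceeds $1/\lambda$, and *valid* if at most one does.

**Lemma 2.** *Under Assumption 1, the following hold.*

*(a) If $\mathbf b$ is valid, then $F_{\mathbf b}$ is submodular and $F_{\mathbf b}\ge b_jf_j$ for all $j\ge1$. It is monotone if $f_0,\dots,f_m$ are.*

*(b) If $\mathbf b$ is flat, then $F_{\mathbf b}\le f_0+5C/\lambda$.*

*(c) For every $(L,q)$-algorithm there is a valid $\mathbf b$ such that its output $S$ on $F_{\mathbf b}$ satisfies*

$$\Pr\Big[F_{\mathbf b}(S)>\frac{\alpha_0+5C/\lambda}{\alpha_1}\,OPT\Big]\le\frac{(q+1)^2(50\lambda)^{4L}(\log_2m)^2}{\sqrt m}.$$

The proof is in App. C. Theorem 1 follows from a family with constant $C$ and $m=e^{\Omega(\Lambda)}$.

## 5 Problem Examples

Table 1 lists the degree needed in several settings. Proofs for Secs. 5.2 and 5.3 are in App. G.

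**Table 1.** Degree needed to reach a fixed target ratio with polynomially many tests. In the constrained cases, $r\to\infty$ and $n/r\to\infty$.

| Objective | Constraint | Target ratio | Degree |
|---|---|---|---|
| Monotone submodular | cardinality | in $(1-1/e,1)$ | $\Theta(r\log(n/r))$ |
| $\log(1+g)$, with tests on $g$ | cardinality | in $(1-1/e,1)$ | $\Theta(r\log(n/r))$ |
| Non-monotone submodular | none | in $(1/2,1)$ | $\Theta(n)$ |
| Coverage | cardinality | in $(1-1/e,1)$ | $1$ |

### 5.1 Concave Compositions

As in [17], let the objective be $\log(1+g)$, with tests applied to the monotone submodular function $g$. If $0\le g\le\zeta$, then $(1-\zeta)g\le\log(1+g)\le g$. An $\alpha$-approximation for $\log(1+g)$ is therefore a $(1-\zeta)\alpha$-approximation for $g$. Scaling the hard instances of Theorem 1 into $[0,\zeta]$ transfers the theorem to this setting. Theorem 2 transfers as well, because $\log(1+\alpha s)\ge\alpha\log(1+s)$ for $\alpha\in[0,1]$.

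### 5.2 Unconstrained Maximization

**Theorem 5.** *For every $\varepsilon>0$ there is a $c>0$ such that, for large even $n$, no $(L,q)$-algorithm with $L\le cn$ and $q\le e^{cn}$ attains the ratio $1/2+\varepsilon$ with probability above $e^{-cn}$ for all nonnegative submodular functions and $\mathcal I=2^V$. On the other hand, an $(L,n)$-algorithm attains the ratio $2^{-n/L}$.*

### 5.3 Coverage Functions

A *coverage function* has the form $f(S)=\sum_{\emptyset\ne U\subseteq V}w_U\mathbf 1[U\cap S\neq\emptyset]$, with all $w_U\ge0$. For this class, linear tests already remove the information barrier.

**Theorem 6.** *For coverage functions, a $(1,O(n^4/\varepsilon^2))$-algorithm attains the ratio $1-\varepsilon$ with probability at least $2/3$. Each of its tests is a linear combination of $O(n)$ values of $G$.*

If $g$ is a coverage function, so is $1-e^{-tg}$: its value at $S$ is the probability that a Poisson process of sets with intensities $tw_U$ hits $S$. Hence so is $\log(1+g)=\int_0^\infty(1-e^{-tg})e^{-t}\,dt/t$. Theorem 6 thus applies to the summarization, influence, and facility location objectives of [17]. For these, any obstacle that remains once $G$ is known exactly is computational. For the full class of monotone submodular functions treated in [17], Theorem 1 shows that the information itself is missing.

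## 6 Conclusions

Polynomial estimators cannot improve the worst-case ratio $1-1/e$ until their degree is comparable to the logarithm of the number of feasible sets, and at that degree they can. Two questions remain open. One is the exact optimal ratio as a function of $L/\Lambda$. The other is whether Theorem 3 extends to exact real answers of degree $L\ge2$, for which we handle exponentially many bits of precision but not infinitely many.

## Appendix

### A. Proof of Lemma 1

We use $\sum_t\rho^t=\lambda$ and the following elementary fact, for $z\in\mathbb C$ and $b>0$:

$$|z-b|\le\tau b\quad\Longrightarrow\quad|z|\le(1-\tau^2)^{-1/2}\operatorname{Re}z. \tag{1}$$

The first step splits an admissible measure into two nearly equal halves, one of them shifted.

**Lemma 3.** *Let $\ell\ge1$ and let $\mu$ be $\ell$-admissible. There are absolutely summable $\mu^0,\mu^1:\mathbb N\to\mathbb C$, with $w=\mu^0+\mu^1$ nowhere zero, such that:*

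*(a) $\mu(t)=\mu^0(t)+\mu^1(t-1)$ for all $t\in\mathbb N$, where $\mu^1(-1)=0$;*

*(b) $\|w\|_1\le(1-\tau^2)^{-1/2}Z(\mu)$;*

*(c) for all $u,v\in\{0,1\}$, the function $4\nu^{uv}$ is $(\ell-1)$-admissible, where $\nu^{uv}=\mu^u\overline{\mu^v}/|w|$.*

*Proof.* Let $\eta=\eta_\ell$ and $\xi=\mu-B_\ell$. Define $\omega(t)=\eta\rho^t$ for $t\ge1$, and choose $\omega(0)$ so that $\sum_t\omega(t)=\sum_t\xi(t)$. Then $|\omega(t)|\le2\lambda\eta\rho^t$ for all $t\in\mathbb N$. Set

$$w=B_{\ell-1}+\omega.$$

Note that $w$ has mass even where $\mu$ has none. This is what bridges the gap between $L$ and $H$.

We have $|\omega(0)|\le2\lambda\eta\le\tau2^{1-\ell}=\tau B_{\ell-1}(0)$. So (1) applies to $w(0)$, and $|w(0)|\ge2^{-\ell}\ge\eta$. All other values of $w$ are positive, and $\sum_tw(t)=\sum_t\mu(t)$. This proves (b), and also shows that

$$|w(t)|\ge\eta\rho^t\qquad\text{for all }t\in\mathbb N.$$

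Put $\omega(-1)=w(-1)=0$ and define, for $t\ge-1$,

$$J(t)=\sum_{s>t}\big(\xi(s)-\omega(s)\big)-\frac{\omega(t)}2,\qquad\mu^0=\frac w2-J,\qquad\mu^1=\frac w2+J.$$

Then $J(-1)=0$. For $t\ge0$,

$$J(t-1)-J(t)=\xi(t)-\frac{\omega(t)+\omega(t-1)}2,\qquad\frac{w(t)+w(t-1)}2=B_\ell(t)+\frac{\omega(t)+\omega(t-1)}2.$$

Adding these two identities gives (a).

Finally, $|J(t)|\le2\lambda\eta\rho^{t+1}+\lambda\eta\rho^t\le3\lambda\eta\rho^t$. Since $4\mu^u\overline{\mu^v}=(w\pm2J)\overline{(w\pm2J)}$, with the two signs determined by $u$ and $v$, at every $t$ we have

$$|4\nu^{uv}-B_{\ell-1}|\le|\omega|+4|J|+\frac{4|J|^2}{|w|}\le(14\lambda+36\lambda^2)\eta\rho^t\le49\lambda^2\eta\rho^t=\eta_{\ell-1}\rho^t.$$

This is (c). ∎

We now prove Lemma 1 by induction on $\ell$. For $\ell=0$, the polynomial $\Phi$ is constant and $|\sum_t\mu_j(t)-1|\le\lambda\eta_0\le\tau$, so the claim follows from (1).

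Let $\ell\ge1$, and let $\Sigma$ be the sum to be bounded. Apply Lemma 3 to each $\mu_j$. All sums below converge absolutely. By (a),

$$\Sigma=\sum_{\mathbf a\in\mathbb N^m}\ \sum_{\mathbf u\in\{0,1\}^m}e^{\mathrm i\Phi(\mathbf a+\mathbf u)}\prod_j\mu_j^{u_j}(a_j).$$

Cauchy–Schwarz over $\mathbf a$, with weights $\prod_j|w_j(a_j)|$, gives

$$|\Sigma|^2\le\prod_j\|w_j\|_1\cdot\sum_{\mathbf u,\mathbf v\in\{0,1\}^m}\Big|\sum_{\mathbf a}e^{\mathrm i(\Phi(\mathbf a+\mathbf u)-\Phi(\mathbf a+\mathbf v))}\prod_j\nu_j^{u_jv_j}(a_j)\Big|.$$

For fixed $\mathbf u,\mathbf v$, the new phase has degree at most $\ell-1$ in $\mathbf a$. By (c), the induction hypothesis applies to the measures $4\nu_j^{u_jv_j}$. After dividing by $4^m$, it bounds each absolute value by $(1-\tau^2)^{-m}\prod_jZ(\nu_j^{u_jv_j})$.

Since $\sum_{u,v}\nu_j^{uv}=|w_j|$, the products $\prod_jZ(\nu_j^{u_jv_j})$ sum over $\mathbf u,\mathbf v$ to $\prod_j\|w_j\|_1$. Using (b), we conclude that

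$$|\Sigma|^2\le(1-\tau^2)^{-m}\prod_j\|w_j\|_1^2\le(1-\tau^2)^{-2m}\prod_jZ(\mu_j)^2.\qquad∎$$

### B. Proof of Theorem 4

The bound is trivial unless $m>(50\lambda)^{8L}$, so we may assume $m\ge\max\{4,H\}$. Let $X=\{0,\dots,H\}^m$. We first expand the tree into polynomial phases.

**Lemma 4.** *On $X$, we can write $A=\sum_kc_ke^{\mathrm i\Phi_k}$ as a finite sum, where each $\Phi_k$ is a real polynomial of degree at most $L$ and $\sum_k|c_k|\le N:=m^{5Lq}$.*

*Proof.* Consider one test $Q>0$. There are $M\le(m+1)^L$ monomials of degree at most $L$, and each takes integer values in $[0,H^L]$ on $X$. Impose on the coefficients of a polynomial $Q'$ the following linear constraints, one for each $\mathbf a\in X$:

$$Q'(\mathbf a)\ge1\ \text{ if }Q(\mathbf a)>0,\qquad Q'(\mathbf a)\le0\ \text{ otherwise.}$$

A positive multiple of $Q$ is feasible. Take a basic solution in a minimal face of this polyhedron and clear its denominator. By Cramer's rule, this gives a feasible $Q'$ with integer coefficients of absolute value at most $(MH^L)^M$. Thus $|Q'|\le W:=(MH^L)^{M+1}$ on $X$, and

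$$\ln W\le(M+1)\cdot2L\ln(m+1)\le m^{4L}.$$

Each outcome of the test says that $Q'(\mathbf a)$ lies in a certain interval of $\mathbb Z_{2W+1}$. The Fourier coefficients of the indicator of an interval have modulus at most $1$ at frequency $0$, and at most $1/(2|k|)$ at frequencies $0<|k|\le W$. So the indicator of each outcome is a combination of the phases $e^{2\pi\mathrm ikQ'/(2W+1)}$, with coefficients of total modulus at most $2+\ln W$.

The function $A$ is a sum of at most $2^q$ products of at most $q$ such indicators. Multiplying phases adds their exponents and does not raise the degree. The total modulus is therefore at most $(2(2+m^{4L}))^q\le m^{5Lq}$. ∎

For $\theta\in\mathbb C$, let $\mu_\theta=(1-\theta)B_L+\theta\mathbf 1_{\{H\}}$, and consider the polynomial

$$p(\theta)=\sum_{\mathbf a\in X}A(\mathbf a)\prod_j\mu_\theta(a_j).$$

It maps $[0,1]$ into $[0,1]$, and

$$p'(0)=m\big(\mathbb E_{\mathcal D_1}[A]-\mathbb E_{\mathcal D_0}[A]\big).$$

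Take $\tau=1/\sqrt{2m}$ and $\theta_0=4^{-L}\eta_L$, so that $\theta_0\ge\tau(10\lambda)^{-4L}$. The difference $\mu_\theta-B_L$ is supported on $\{0,\dots,H\}$ and bounded by $|\theta|$. Also, $\rho^H=(1-1/\lambda)^{\lambda L}\ge4^{-L}$. Hence $\mu_\theta$ is $L$-admissible whenever $|\theta|\le\theta_0$. As $Z(\mu_\theta)=1$, Lemmas 1 and 4 give

$$|p(\theta)|\le N\Big(1-\frac1{2m}\Big)^{-m}\le2N\qquad\text{for }|\theta|\le\theta_0.$$

By Cauchy's estimate, the $k$-th coefficient of $p$ has modulus at most $2N\theta_0^{-k}$. Let $\tilde p$ be the truncation of $p$ to degree $D=\lceil\log_2(2N)\rceil\le6Lq\log_2m$. On $[0,\theta_0/2]$ we have $|p-\tilde p|\le2N2^{-D}\le1$, and thus $|\tilde p|\le2$.

Markov's inequality states that a polynomial of degree at most $D$, bounded by $K$ on an interval of length $s$, has derivative bounded by $2KD^2/s$ there. So $|p'(0)|=|\tilde p'(0)|\le8D^2/\theta_0$, and

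$$\big|\mathbb E_{\mathcal D_1}[A]-\mathbb E_{\mathcal D_0}[A]\big|\le\frac{8D^2}{m\theta_0}\le\frac{408L^2q^2(10\lambda)^{4L}(\log_2m)^2}{\sqrt m}.$$

The theorem follows from $408L^2\le5^{4L}$. ∎

### C. Proof of Lemma 2

(a) Each submodularity or monotonicity inequality involves at most four sets. Let $E$ contain the indices $j$ for which $f_j\ne f_0$ on one of these sets, so $|E|\le4C$. On these sets,

$$F_{\mathbf b}=\Big(1+\frac{4C}\lambda-\sum_{j\in E}b_j\Big)f_0+\sum_{j\in E}b_jf_j.$$

All coefficients are nonnegative because $\mathbf b$ is valid, so $F_{\mathbf b}$ inherits the inequality. Also, $F_{\mathbf b}\ge f_0+b_j(f_j-f_0)\ge b_jf_j$.

(b) At any set, at most $C$ of the terms $b_j(f_j-f_0)$ are nonzero, and each is at most $1/\lambda$. Moreover, $(4C/\lambda)f_0\le4C/\lambda$.

(c) Run a tree of the algorithm on $F_{\mathbf a/H}$. This table is affine in $\mathbf a$, so every test has degree at most $L$ in $\mathbf a$. At each leaf $S$, append the linear test $F_{\mathbf a/H}(S)>\alpha_0+5C/\lambda$, and accept if it holds.

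Under $\mathcal D_0$, the vector $\mathbf a/H$ is flat, so by (b) the tree never accepts. Under $\mathcal D_1$, it is valid and has a coordinate equal to $1$, so $OPT\ge\alpha_1$ by (a). The event in (c) then implies acceptance. Apply Theorem 4 with depth $q+1$ and average over the trees. Some $\mathbf a$ in the support of $\mathcal D_1$ satisfies the claimed bound. ∎

### D. Proof of Theorem 1

Choose $\delta$ such that $1/\delta\ge3$ is an integer and

$$\frac{1-1/e+\delta}{(1-\delta)^2}<1-\frac1e+\varepsilon. \tag{2}$$

Set $C=2/\delta^2$, $\lambda=5C/\delta$, and $\gamma=\delta^3/2$. We require $c\le\gamma^2/e^3$.

**Peaks.** Let $O_1,\dots,O_m$ be a maximal family of $r$-subsets of $V$ with pairwise intersections of size at most $\gamma r$. Let $t=\lfloor\gamma r\rfloor+1$. A uniformly random $r$-set meets a fixed one in at least $t$ elements with probability at most

$$\binom rt\Big(\frac rn\Big)^t\le\Big(\frac{er}{\gamma n}\Big)^t\le\Big(\frac{en}r\Big)^{-t/2}\le e^{-\gamma\Lambda/2},$$

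where the middle step uses $n/r\ge e^3/\gamma^2$. By maximality, every $r$-set meets some $O_j$ in at least $t$ elements. Hence $m\ge e^{\gamma\Lambda/2}$.

**Functions.** Each pair $(f_0,f_j)$ below is a standard value-oracle hard instance, in the style of [14, 21]. Let $\psi(x)=e^{-x}$ on $[0,\delta]$, and let $\psi(x)=e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. Then $\psi$ is positive, decreasing, convex, and at most $e^{-x}$. Define

$$f_0(S)=\min\big\{1-\delta,\ 1-e^{-|S|/r}\big\},$$

$$f_j(S)=\min\big\{1-\delta,\ 1-\psi(|S\cap O_j|/r)\,e^{-|S\setminus O_j|/r}\big\}.$$

Write $x=|S\cap O_j|/r$ and $x'=|S\setminus O_j|/r$. Before truncation at $1-\delta$, the marginal value of an element for $f_j$ is

- $e^{-x'}(\psi(x)-\psi(x+1/r))$ if the element lies in $O_j$;
- $e^{-x'}(1-e^{-1/r})\psi(x)$ otherwise.

Both are nonnegative and nonincreasing in $x$ and $x'$. Truncation preserves monotone submodularity, so $f_j$ is monotone and submodular, as is $f_0$. Furthermore, $f_j\ge f_0$, $f_j(O_j)=1-\delta$, and $f_0\le1-1/e$ on feasible sets.

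**Overlap.** If $f_j(S)\ne f_0(S)$, then $|S\cap O_j|>\delta r$ and $f_0(S)<1-\delta$. The latter gives $|S|<r\ln(1/\delta)<r/\delta$. If this happened for $C$ indices, inclusion–exclusion would yield

$$|S|\ge C\delta r-\binom C2\gamma r\ge\frac{2r}\delta-\frac r\delta=\frac r\delta,$$

a contradiction. So Assumption 1 holds with $\alpha_0=1-1/e$ and $\alpha_1=1-\delta$.

**Conclusion.** Since $\Lambda\ge\ln(1/c)$, taking $c$ small makes $m$ large enough that $4(\log_2m)^2\le m^{1/4}$. By (2) and Lemma 2(c), there is a monotone submodular input on which the success probability is at most

$$e^{2c\Lambda}\,(50\lambda)^{4c\Lambda}\,e^{-\gamma\Lambda/8}.$$

This is at most $e^{-c\Lambda}$ once $c\,(3+4\ln(50\lambda))\le\gamma/8$. ∎

*Remark.* The many low peaks are essential. For large $r$, the multilinear relaxation of a single $f_j$ exceeds that of $f_0$ at $\frac12\mathbf 1_U$ exactly when $|U\cap O_j|>\delta r$. With $n$ such tests one finds a minimal $U$ with this property. Exchanging one of its elements for each other element in turn then reveals $O_j$.

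### E. Proof of Theorem 2

**Lemma 5.** *Let $S\subseteq V$, let $\mathcal A$ be a family of $N\ge1$ nonempty subsets of $V\setminus S$, and let $v(A)=f(S\cup A)-f(S)$. If $Ls\ge\ln(4N)$, then $O(n+ns^{-2}\ln n)$ tests of degree $L$ find an $A\in\mathcal A$ with $v(A)\ge e^{-s^2}\max_{\mathcal A}v$.*

*Proof.* Use linear tests to find the element of $\bigcup\mathcal A$ with the largest marginal value, and let $A_0\in\mathcal A$ contain it. Then $\max v\le n\,v(A_0)$. If $v(A_0)=0$, we are done. Otherwise, let $\vartheta=e^{s^2/2}v(A_0)$, let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$, and put

$$R(A)=\vartheta^L\big(\mathrm{Ch}_L(v(A)/\vartheta)-1\big).$$

Both $\vartheta$ and $v(A)$ are linear in the table, so $R(A)$ is a polynomial of degree at most $L$ in it. Test whether $\sum_{A\in\mathcal A}R(A)>0$.

If so, split the family according to one element at a time, always keeping a part with positive sum. After $n$ tests we hold an $A$ with $R(A)>0$. Since $|\mathrm{Ch}_L|\le1$ on $[0,1]$, this implies $v(A)>\vartheta$. Replace $A_0$ by $A$ and repeat. This can happen at most $2s^{-2}\ln n$ times.

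If the test fails, return $A_0$. Suppose that some $A$ had $v(A)\ge e^{s^2}v(A_0)$. Then $v(A)/\vartheta\ge e^{s^2/2}\ge\cosh s$, so

$$\mathrm{Ch}_L(v(A)/\vartheta)\ge\cosh(Ls)>2N.$$

Every other term of the sum is at least $-2\vartheta^L$, so the sum would have been positive. ∎

For (a), apply Lemma 5 with $S=\emptyset$ and with $\mathcal A$ the family of bases. Here $\ln(4N)\le3\Lambda$, so $s=3/\kappa$ is allowed.

For (b), fix an integer $k\le r$ and write $r=r_1+\dots+r_k$, with each $r_i\in\{\lfloor r/k\rfloor,\lceil r/k\rceil\}$. Start from $S=\emptyset$. In step $i$, apply Lemma 5 to all $r_i$-subsets of $V\setminus S$, and add the result to $S$. Since $r/(2k)\le r_i\le2r/k$ and $k\le r\le\Lambda$,

$$\ln(4N)\le2+r_i\ln\frac{en}{r_i}\le\frac{4+2\ln(2k)}k\,\Lambda.$$

So $s=(4+2\ln(2k))/(\kappa k)$ is allowed.

By submodularity, a random $r_i$-subset of an optimal $r$-set has expected marginal value at least $(r_i/r)(OPT-f(S))$. By monotonicity, some $r_i$-subset of $V\setminus S$ does at least as well. With $x=e^{-s^2}$, the final set therefore satisfies

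$$OPT-f(S)\le\prod_{i=1}^k\Big(1-\frac{xr_i}r\Big)OPT\le\Big(1-\frac xk\Big)^kOPT\le e^{-x-x^2/(2k)}\,OPT.$$

As $x=1-O_\kappa(\ln^2k/k^2)$, we have $x+x^2/(2k)>1$ for a large enough $k=k(\kappa)$. This proves (b), with $r_0=k$. ∎

Over uniform matroids, the tests involve only individual values of $f$ and sums of the form $\sum_{A\subseteq U,\,|A|=d}f(I\cup A)^\ell$, with $I\cap U=\emptyset$ and $\ell\le L$. Let $\mathbf y$ equal $1$ on $I$, $t/(1+t)$ on $U$, and $0$ elsewhere. Such a sum is the coefficient of $t^d$ in $(1+t)^{|U|}\,\mathbb E_{S\sim\mathbf y}[f(S)^\ell]$. Interpolation recovers it from at most $n+1$ moments.

### F. Proof of Theorem 3

We use the family and the parameters of App. D, with $c$ small enough that $m$ is large and $q+1\le m$, where $q\le e^{c\Lambda}$ bounds the number of measurements. Let $\sigma=1/(4\lambda\sqrt{\ln m})$, let $\mathbf z$ be a standard Gaussian vector in $\mathbb R^m$, and set

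$$\mathbf b^0=\frac1{2\lambda}\mathbf 1+\sigma\mathbf z,\qquad\mathbf b^j=\mathbf b^0+\Big(1-\frac1\lambda\Big)\mathbf e_j\quad(1\le j\le m).$$

The event $\mathcal E=\{\|\mathbf z\|_\infty\le2\sqrt{\ln m}\}$ has probability at least $1-2/m$. On $\mathcal E$, the vector $\mathbf b^0$ is flat and every $\mathbf b^j$ is valid. By Lemma 2, the optimum of $F_{\mathbf b^0}$ is then at most $1-1/e+\delta$, while that of $F_{\mathbf b^j}$ is at least $(1-\delta)^2$.

Fix the randomness of the algorithm. We may assume that it stops within $q$ measurements and outputs a feasible set on every table. Append a measurement of the value of its output.

Each measurement is affine in $\mathbf b$. By Gram–Schmidt, we may assume that the algorithm observes $\langle\mathbf u_t,\mathbf b\rangle$ for adaptively chosen orthonormal vectors $\mathbf u_1,\dots,\mathbf u_{q+1}$. Given the earlier answers, the $t$-th answer is Gaussian with mean $\langle\mathbf u_t,\mathbb E[\mathbf b]\rangle$ and variance $\sigma^2$.

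Let $\Pi_j$ be the law of the transcript under $\mathbf b^j$. The chain rule for relative entropy gives

$$\frac1m\sum_{j=1}^m\mathrm{KL}(\Pi_0\,\|\,\Pi_j)\le\frac1{2\sigma^2m}\,\mathbb E_{\Pi_0}\sum_t\|\mathbf u_t\|^2=\frac{q+1}{2\sigma^2m}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $\Pi_0$ and $\Pi_j$ is at most $\Delta=2\lambda\sqrt{(q+1)\ln m/m}$.

Under $\Pi_0$, the value of the output exceeds $1-1/e+\delta$ with probability at most $2/m$. Under $\mathbf b^j$, with $j$ uniform and conditioned on $\mathcal E$, this probability is therefore at most

$$\frac{2/m+\Delta}{1-2/m}\le e^{c\Lambda/2}m^{-1/3}\le e^{-c\Lambda}$$

for small $c$. By (2), attaining the ratio $1-1/e+\varepsilon$ requires such an output. Averaging over the randomness of the algorithm completes the proof. ∎

### G. Proofs for the Problems in Sec. 5

**Proof of Theorem 5.** We use the functions of [10]. Fix a small $\delta$ with $1/\delta$ an integer. For $\chi\in\{\pm1\}^n$ with $\sum_i\chi_i=0$, write $\chi(S)=\sum_{i\in S}\chi_i$, and let

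$$f_0(S)=\frac{2|S|(n-|S|)}{n^2},\qquad f_\chi(S)=f_0(S)+\frac2{n^2}\max\{|\chi(S)|-\delta n,0\}^2.$$

The mixed second differences of $f_0$ equal $-4/n^2$, and those of the added term are at most $4/n^2$. So $f_\chi$ is submodular. If $S$ has $k$ positive and $k'$ negative elements, then

$$f_\chi(S)\le\frac{2\big(n(k+k')-4kk'\big)}{n^2}\le1.$$

Also, $\max f_0=1/2$ and $\max f_\chi\ge1-2\delta$.

Take a maximal family of such vectors with pairwise inner products at most $\delta^2n/2$ in absolute value. By Hoeffding's inequality for sampling without replacement, a random balanced vector violates this condition against a fixed one with probability at most $2e^{-\delta^4n/16}$. The family thus has $m\ge\frac12e^{\delta^4n/16}$ members.

Suppose that $K\ge1$ of them have $|\chi(S)|>\delta n$. Adding them with suitable signs and applying Cauchy–Schwarz gives

$$K^2\delta^2n^2<n\big(Kn+K^2\delta^2n/2\big),$$

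so $K<2/\delta^2$. Assumption 1 therefore holds with $C=2/\delta^2$. The lower bound follows from Lemma 2(c) with $\lambda=5C/\delta$, as in App. D.

For the upper bound, decide the elements one at a time, always keeping the half of the remaining sets with the larger sum of $f(S)^L$. The final set satisfies $f(S)^L\ge2^{-n}OPT^L$. ∎

**Proof of Theorem 6.** Assume $f(V)>0$. We have

$$f(V)-G(\mathbf y)=\sum_Uw_U\prod_{i\in U}(1-y_i).$$

For disjoint $I,E\subseteq V$, let $w(I,E)$ be the total weight of the sets $U$ that contain $I$ and avoid $E$. Let $\mathbf y$ equal $1-t$ on $I$, $1$ on $E$, and $0$ elsewhere. Then $w(I,E)$ is the coefficient of $t^{|I|}$ in the expression above. Since $f(V)=G(\mathbf 1)$, it is a linear combination of $O(n)$ values of $G$.

We can now sample $U$ with probability $w_U/f(V)$, refining one element at a time as in the recovery procedure of [7]. Start with $I=E=\emptyset$. For $i=1,\dots,n$, draw a fresh $\zeta$ uniformly from $[0,1]$. Add $i$ to $I$ if $w(I\cup\{i\},E)>\zeta\,w(I,E)$, and to $E$ otherwise. The final $I$ has the required law and costs $n$ linear tests.

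As in [2], $O(n^3/\varepsilon^2)$ such samples estimate $f(S)/f(V)$ within $\varepsilon/(2n)$ for all $S$ simultaneously, with probability at least $2/3$. This follows from Hoeffding's inequality and a union bound. Since $OPT\ge f(V)/n$, the feasible set with the largest estimate has value at least $(1-\varepsilon)OPT$. ∎
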